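# A SHORT PROOF OF THE ONE-SIDED SMOOTHNESS OF THE CENTRAL OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Holder, Sturm and Zhang proved that, under the Slater condition, the analytic center of the primal optimal face of a linear program has continuous one-sided derivatives of all orders when the right-hand side moves along a ray. We give a short proof of this theorem, consisting of a linear change of variables and one application of the implicit function theorem. It uses neither duality nor the central path. It needs only a nonempty bounded optimal face and a feasible direction of change, and it shows that the center is given on one side by a convergent power series. The boundary regularity of the central path, on which the original proof rests, is recovered as a consequence.

**Key words:** Parametric linear programming, sensitivity analysis, analytic center.

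**AMS subject classification:** 90C05, 90C31.

## 1 Introduction

When a linear program has many optimal solutions, one of them must be singled out before its sensitivity to the data can be discussed. Interior point methods suggest the analytic center of the optimal face, called the *central optimal solution*. This leads to the following question:

> *How smoothly does the central optimal solution move when the right-hand side $b$ is replaced by $b+\theta\,\delta b$ with $\theta\ge 0$?*

The difficult case occurs when variables that vanish on the optimal face at $\theta=0$ become positive for $\theta>0$. The dimension of the face may then jump, and the barrier function that defines its center becomes singular as $\theta\downarrow0$. The main theorem of Holder, Sturm and Zhang [7, Theorem 3.2] states that every derivative of the central optimal solution nevertheless has a limit as $\theta\downarrow 0$, equal to the corresponding right derivative at zero. (The journal version of that work is [8]; our numbering and comparisons refer to the report [7].)

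The proof in [7] starts from the local constancy and monotonicity of the optimal partition, due to Adler and Monteiro [2]. It identifies the curve of centers with a reparametrized central path of an auxiliary program, and invokes Güler's theorem [4] that all derivatives of a central path converge. An inversion lemma and the higher order chain rule then restore the parameter $\theta$.

Güler's theorem was later sharpened to analyticity at the end of the path by Wechs [11], Stoer and Wechs [10] and Halická [5], and Halická [6] gave simple proofs. The shortest route to the theorem of [7] that we can assemble from earlier work is to use these results in place of Güler's. That route also yields one-sided analyticity, so what we claim here is the proof, not this strengthening. It still requires the theory of the optimal partition, a primal-dual analysis of an auxiliary path at a strictly complementary solution, and the transfer from that path to the curve of centers.

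We dispense with all three. We leave the directions parallel to the original optimal face unscaled, and divide the complementary directions by $\theta$. The whole singularity of the barrier function then becomes an additive multiple of $\log\theta$, which does not affect the maximizer. At $\theta=0$ the remaining function is the sum of the barrier functions of two fixed polytopes, and its Hessian is visibly negative definite.

The idea of dividing the vanishing variables by the parameter before using the implicit function theorem is borrowed from the work on central paths [6, 10]. Here it is applied to the primal barrier function instead of the primal-dual equations. The linearized program $(T)$ below is a standard tool of perturbation analysis [3]. Descriptions of limiting derivatives by means of analytic centers, as in Corollary 3.1, are known for central paths from [1, 4].

Section 2 describes the perturbed optimal faces, and Section 3 treats their centers. The complete proof consists of Lemma 2.1 and Theorem 3.1. In Section 4 we deduce the result on the central path that [7] takes as input, and Section 5 contains some final comments.

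## 2 Optimal faces under perturbation

Let $A\in\mathbb R^{m\times n}$, $b,\delta b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the family

$$
\begin{array}{lll}
(LP)_\theta & \text{minimize} & c^Tx\\
& \text{subject to} & Ax=b+\theta\,\delta b\\
& & x\ge0,
\end{array}
$$

and write $\mathcal P^*_\theta$ for its optimal face. Our only assumption is:

> **(A)** *$\mathcal P_0^*$ is nonempty and bounded, and $(LP)_\theta$ is feasible for some $\theta>0$.*

This covers the setting of [7], where $\delta b$ is a feasible direction of change and both $(LP)_0$ and its dual satisfy the Slater condition. Indeed, if $c=A^Ty+s$ with $s>0$, then $c^Tx=b^Ty+s^Tx$ on the feasible set of $(LP)_0$, so its level sets are compact.

All nonempty faces $\mathcal P^*_\theta$ have the same recession cone $\{r\ge0: Ar=0,\ c^Tr=0\}$, so all are bounded. Given such a face, let $J$ be the set of coordinates that do not vanish identically on it. By convexity the face contains a point with $x_J>0$, and so $\prod_{i\in J}x_i$ has a positive maximum on it. The maximizer is unique because the *barrier function* $\sum_{i\in J}\log x_i$ is strictly concave. This maximizer is the central optimal solution $x^*(\theta)$. Throughout, empty sums are $0$ and empty products are $1$.

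Put $\hat x=x^*(0)$ and

$$
B=\{i:\hat x_i>0\},\qquad N=\{i:\hat x_i=0\},\qquad L=\{u\in\mathbb R^n: Au=0,\ u_N=0\}.
$$

Every point of $\mathcal P_0^*$ vanishes on $N$. For small $u\in L$ both $\hat x+u$ and $\hat x-u$ are feasible, so $c^Tu=0$ on $L$. Therefore

$$
\mathcal P_0^*=\{\hat x+u:\ u\in L,\ \hat x_B+u_B\ge0\}. \tag{2.1}
$$

Fix any subspace $W$ with $\mathbb R^n=L\oplus W$, and let $Q$ be the optimal set of the following program, which does not depend on $\theta$:

$$
\begin{array}{lll}
(T) & \text{minimize} & c^Tq\\
& \text{subject to} & Aq=\delta b\\
& & q_N\ge0,\quad q\in W.
\end{array}
$$

**Lemma 2.1** *Under (A), the set $Q$ is a nonempty polytope, and for all sufficiently small $\theta>0$,*

$$
\mathcal P_\theta^*=\{x=\hat x+u+\theta q:\ u\in L,\ q\in Q,\ x_B\ge0\}. \tag{2.2}
$$

**Proof.** For $\theta>0$, each $x\in\mathbb R^n$ can be written uniquely as $x=\hat x+u+\theta q$ with $u\in L$ and $q\in W$. In these variables,

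$$
Ax=b+\theta Aq,\qquad x_N=\theta q_N,\qquad c^Tx=c^T\hat x+\theta\,c^Tq. \tag{2.3}
$$

Thus $x$ is feasible for $(LP)_\theta$ if and only if $q$ is feasible for $(T)$ and $x_B\ge0$. In particular, $(T)$ is feasible.

Next we have

$$
r\in W,\quad Ar=0,\quad r_N\ge0,\quad c^Tr\le0\qquad\Longrightarrow\qquad r=0. \tag{2.4}
$$

Indeed, for such an $r$ and small $t>0$ the point $\hat x+tr$ lies in $\mathcal P_0^*$. Hence $r_N=0$, and $r\in L\cap W=\{0\}$. By (2.4) the level sets of $(T)$ contain no ray, so they are compact and $Q$ is a nonempty polytope.

Fix $q^0\in Q$. By (2.3), every feasible $x$ satisfies $c^Tx\ge c^T\hat x+\theta\,c^Tq^0$, with equality exactly when $q\in Q$. Since $\hat x_B>0$, the point $\hat x+\theta q^0$ is feasible for small $\theta>0$, and it attains this bound. This gives (2.2).

**Q.E.D.**

## 3 The central optimal solution under perturbation

We use the real analytic implicit function theorem [9, Chapter 2] in the following form. Let $G(z,\theta)\in\mathbb R^d$ be analytic near $(0,0)\in\mathbb R^d\times\mathbb R$, with $G(0,0)=0$ and $D_zG(0,0)$ nonsingular. Then there is an analytic function $z(\theta)$, defined near $0$, with $z(0)=0$ and $G(z(\theta),\theta)=0$. The case $d=0$ is trivial and is allowed.

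Write $D^k$ for the $k$th derivative with respect to $\theta$, and $D_+^k$ for the $k$th right derivative. The last assertion of the following theorem is Theorem 3.2 of [7].

**Theorem 3.1** *Under (A), there are $\epsilon>0$ and a real analytic function $\xi:(-\epsilon,\epsilon)\to\mathbb R^n$ such that $x^*(\theta)=\xi(\theta)$ for $0\le\theta<\epsilon$. In particular, for every $k\ge 0$, both sides of*

$$
\lim_{\theta\downarrow0}D^kx^*(\theta)=D_+^kx^*(0) \tag{3.1}
$$

*exist, and they are equal.*

**Proof.** Let $I$ be the set of those $i\in N$ for which $q_i$ does not vanish identically on $Q$. Let $\hat q$ maximize $\prod_{i\in I}q_i$ over the polytope $Q$. By convexity the maximum is positive, so $\hat q_I>0$. With $M=\{w\in W: Aw=0,\ c^Tw=0,\ w_{N\setminus I}=0\}$ we have

$$
Q=\{\hat q+w:\ w\in M,\ \hat q_I+w_I\ge0\}. \tag{3.2}
$$

Define

$$
F(u,w,\theta)=\sum_{i\in B}\log\big(\hat x_i+u_i+\theta(\hat q_i+w_i)\big)+\sum_{i\in I}\log(\hat q_i+w_i)
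$$

on the open subset of $L\times M\times\mathbb R$ where all the logarithms have positive arguments. This subset contains the origin. The function $F$ is analytic, and for fixed $\theta$ it is concave in $(u,w)$ on a convex domain.

First let $\theta>0$ be small. By (2.2) and (3.2), the face $\mathcal P_\theta^*$ consists of the points

$$
x=\hat x+u+\theta(\hat q+w),\qquad u\in L,\ w\in M, \tag{3.3}
$$

that are nonnegative on $B\cup I$. These points vanish outside $B\cup I$, and the one with $u=w=0$ is positive on $B\cup I$. The barrier function of $\mathcal P^*_\theta$ is therefore

$$
\sum_{i\in B\cup I}\log x_i=F(u,w,\theta)+|I|\log\theta. \tag{3.4}
$$

Hence, if $(u,w)$ maximizes $F(\cdot,\cdot,\theta)$, then the point (3.3) is $x^*(\theta)$.

Now let $\theta=0$. Then

$$
F(u,w,0)=\sum_{i\in B}\log(\hat x_i+u_i)+\sum_{i\in I}\log(\hat q_i+w_i).
$$

By (2.1), (3.2) and the choice of $\hat x$ and $\hat q$, the two sums are maximal at $u=0$ and $w=0$. So the gradient of $F$ with respect to $(u,w)\in L\times M$ vanishes at the origin. The Hessian with respect to $(u,w)$ at the origin is the quadratic form

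$$
(u,w)\longmapsto-\sum_{i\in B}\Big(\frac{u_i}{\hat x_i}\Big)^2-\sum_{i\in I}\Big(\frac{w_i}{\hat q_i}\Big)^2 .
$$

It is negative definite on $L\times M$, because $u_B=0$ gives $u=0$, and $w_I=0$ gives $w\in L\cap W=\{0\}$.

Apply the implicit function theorem to this gradient, in any bases of $L$ and $M$. We obtain a stationary point $(u(\theta),w(\theta))$ of $F(\cdot,\cdot,\theta)$ that is analytic near $\theta=0$, with $u(0)=w(0)=0$. By concavity it is a maximizer. Thus the analytic function

$$
\xi(\theta)=\hat x+u(\theta)+\theta\big(\hat q+w(\theta)\big) \tag{3.5}
$$

equals $x^*(\theta)$ for small $\theta>0$, and also $\xi(0)=\hat x=x^*(0)$. Both sides of (3.1) are then equal to $D^k\xi(0)$.

**Q.E.D.**

Formula (3.5) also gives the growth rates in [7, Corollary 3.1], and for a suitable choice of $W$ it identifies the first derivative.

**Corollary 3.1** *Under (A), for small $\theta>0$,*

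$$
x_B^*(\theta)=\hat x_B+O(\theta),\qquad x_I^*(\theta)=\theta\hat q_I+O(\theta^2),\qquad x^*_{N\setminus I}(\theta)=0,
$$

*where $\hat q_I>0$. If we choose*

$$
W=\Big\{q\in\mathbb R^n:\ \sum_{i\in B}q_iv_i/\hat x_i^2=0\ \text{ for all } v\in L\Big\},
$$

*then $D^1_+x^*(0)=\hat q$.*

**Proof.** The first assertion is read off from (3.5). The displayed $W$ is the orthogonal complement of $L$ for the inner product with weights $\hat x_i^{-2}$ on $B$ and $1$ on $N$, so it is a permitted choice. Stationarity in $u$ means that $\sum_{i\in B}v_i/\xi_i(\theta)=0$ for all $v\in L$. Differentiating at $\theta=0$ gives $\xi'(0)\in W$. Since $\xi'(0)=u'(0)+\hat q$, we get $u'(0)\in L\cap W=\{0\}$.

**Q.E.D.**

The two-sided result [7, Theorem 3.1] comes from the same construction. Let $A_B$ consist of the columns of $A$ indexed by $B$.

**Corollary 3.2** *If (A) holds and $\delta b$ lies in the column space of $A_B$, then $x^*(\theta)$ is analytic in a two-sided neighborhood of $0$.*

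**Proof.** There is an $h$ with $Ah=\delta b$ and $h_N=0$. After subtracting its component in $L$ we may assume $h\in W$. For $q\in Q$, applying (2.4) to $q-h$ gives $q=h$. So $Q=\{h\}$, $I=\emptyset$ and $M=\{0\}$. The points $\hat x-\theta h$ show that (A) also holds for $-\delta b$, and the corresponding polytope is $\{-h\}$. By (2.2), for small $\theta$ of either sign, $\mathcal P^*_\theta$ consists of the nonnegative points $\hat x+u+\theta h$ with $u\in L$. Its barrier function is $F(u,0,\theta)$, which is maximized by $u(\theta)$. Hence $x^*(\theta)=\xi(\theta)$ on both sides of $0$.

**Q.E.D.**

## 4 The central path at its limit point

In this section we suppose that $(LP)_0$ and its dual satisfy the Slater condition. For $\mu>0$ the central path is given by the unique positive vectors $x=x(\mu)$ and $s=s(\mu)$ that satisfy, for some $y$,

$$
Ax=b,\qquad A^Ty+s=c,\qquad x_is_i=\mu\quad(i=1,\dots,n). \tag{4.1}
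$$

The next result is known [5, 6, 11], and it contains the theorem of Güler that appears as Lemma 3.1 in [7]. It was not used above. We include it to show that the order of deduction in [7] can be reversed.

**Theorem 4.1** *Under the primal and dual Slater conditions, $x(\mu)$ and $s(\mu)$ extend analytically to a neighborhood of $\mu=0$. Moreover, $x(0)=\hat x$, $x_N'(0)>0$ and $s_B'(0)>0$.*

**Proof.** If $N=\emptyset$, then $L$ is the null space of $A$, and both $c$ and the vector with entries $1/\hat x_i$ are orthogonal to it. So $x(\mu)=\hat x$ and $s_i(\mu)=\mu/\hat x_i$, and we are done.

Let $N\ne\emptyset$, and consider the program with zero objective and constraints

$$
Ax=b,\qquad c^Tx=c^T\hat x+\theta,\qquad x\ge0.
$$

At $\theta=0$ its optimal face is $\mathcal P_0^*$. A positive feasible point of $(LP)_0$ is not optimal, so the segment joining it to $\hat x$ supplies a positive solution for every small $\theta>0$. Thus Theorem 3.1 applies to this program, with $I=N$. By (3.5), its center $\xi(\theta)$ satisfies $\xi(0)=\hat x$ and $\xi_N(\theta)=\theta p(\theta)$, where $p$ is analytic and $p(0)>0$.

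For small $\theta>0$ there are Lagrange multipliers $\lambda$ and $z$ such that $1/\xi_i(\theta)=\lambda c_i-(A^Tz)_i$ for all $i$. Taking the inner product with $\xi(\theta)-\hat x$ gives

$$
\lambda\theta=g(\theta),\qquad\text{where}\quad g(\theta)=n-\sum_{i\in B}\frac{\hat x_i}{\xi_i(\theta)} .
$$

The function $g$ is analytic near $0$, and $g(0)=|N|>0$. Hence (4.1) holds with

$$
\mu=1/\lambda=\theta/g(\theta),\qquad x=\xi(\theta),\qquad y=\mu z,\qquad s_i=\mu/\xi_i(\theta).
$$

Each $s_i$ extends analytically to $\theta=0$. This is clear for $i\in B$, and for $i\in N$ we have $s_i=1/(g(\theta)p_i(\theta))$. The map $\theta\mapsto\theta/g(\theta)$ has derivative $1/|N|>0$ at zero, so it has an increasing analytic inverse. Substituting this inverse gives the required extensions, with $x(0)=\hat x$, $x_N'(0)=|N|\,p(0)>0$, and $s_i'(0)=1/\hat x_i>0$ for $i\in B$.

**Q.E.D.**

## 5 Concluding remarks

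The one-sided smoothness of the central optimal solution comes down to the identity (3.4). In the variables $(u,w)$, the perturbed optimal face tends to the product of the polytopes $\mathcal P_0^*$ and $Q$, and no dimension is lost in the limit. For this reason a single argument covers both the directions that change the optimal partition and those that preserve it.

The restriction to one side in Theorem 3.1 cannot be removed, even under the Slater condition. The program $\min\{x_1+x_2: x_1-x_2=\theta,\ x\ge0\}$ has $x^*(\theta)=(\max\{\theta,0\},\max\{-\theta,0\})$, which is not differentiable at zero. We have not revisited the separate results of [7] on uniform derivative bounds and on perturbations that involve the objective.
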